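# Minimum Time for a Single Node to Determine the Least Squares Solution of Network Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how soon the trajectory of one node of a gradient tracking solver determines the exact least squares solution of $N$ linear equations in $m<N$ unknowns, when each node holds one equation. We first establish a sharp threshold at step $T^*=N+\lceil (N-1)/m\rceil$, which is the same for all strongly connected graphs, mixing weights, step-sizes and observing nodes. For almost all data, a continuum of solutions is consistent with the observations before step $T^*$, whereas at step $T^*$ only finitely many entire data sets are consistent. Next, for almost all directed weights, bounded data and small step-sizes, we show that the solution is uniquely determined at step $T^*$, and give a local algorithm that recovers it. Finally, for almost all undirected weights, any step-size and a randomized initialization, we show that the solution is a rational function of the first $3N$ local states. By comparison, the Hankel mechanism can require about $4Nm$ steps.

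## 1. Introduction

Solving a system of linear equations whose rows are spread over a network is a basic task in distributed estimation and control. Distributed solvers are available both for consistent equations (Mou et al., 2015; Shi et al., 2017) and for least squares problems (Liu et al., 2019a). Yang et al. (2020) treated the least squares problem by gradient tracking (Xu et al., 2015; Nedić et al., 2017; Qu and Li, 2018) and by its directed version (Pu et al., 2018; Xin and Khan, 2018), and found the critical step-size for undirected graphs. Exact worst-case rates of gradient tracking have since been studied by Tian et al. (2026).

These iterations converge only asymptotically. To stop communication early, Yang et al. (2020) let a node extrapolate the exact solution from its own successive states. They used the Hankel matrix technique of finite-time consensus and optimization (Sundaram and Hadjicostis, 2007; Yuan et al., 2013; Yao et al., 2018). In consensus, the private data enter the trajectory linearly, and the minimum time is a question of linear observability. In least squares, they also enter the system matrix. The Hankel technique ignores the structure of this matrix, and to our knowledge the number of steps that a node really needs has not been determined.

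A separate line of work studies what iterates reveal about private data. Farokhi et al. (2015) reconstruct a quadratic cost from the full sequence of gradient iterates. Liu et al. (2019b) show that projection-based solvers for consistent equations disclose the equations to an observer of all states, and partially to a local observer. El Mrini et al. (2024) characterize the values that a node can reconstruct in gossip averaging, and give an approximate attack on decentralized gradient descent. These works do not give a minimum time for computing the solution. We show that, for gradient tracking, computing the solution and identifying the data have the same threshold.

We make three contributions.

- First, we determine the threshold exactly, for every admissible network. Before step $T^*=N+\lceil (N-1)/m\rceil$, any rule based on one node's states fails on almost all data. At step $T^*$, those states determine all equations in the network up to finitely many possibilities.
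- Second, we remove the finite ambiguity when the rows are bounded and the step-size is small. The solution is then recovered at the optimal step $T^*$ for almost all directed weights, and at step $2N$ for almost all undirected weights.
- Third, we allow any step-size and unknown, randomized initial states on undirected graphs, and obtain a rational formula at step $3N-1$. None of our horizons grows with $m$, whereas we show that the Hankel horizon can equal $2(2N-1)m+1$.

Section 2 formulates the problem, and Section 3 presents the threshold. Section 4 develops the finite-time solvers. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Formulation

Consider the equation $z=Hy$ with $H\in\mathbb R^{N\times m}$ and $N>m\ge1$. Node $i$ holds the $i$-th row $h_i^\top$ of $H$ and the entry $z_i$. Put
$$H_i=h_ih_i^\top,\qquad b_i=z_ih_i,\qquad \tilde H=\operatorname{diag}(H_1,\dots,H_N),$$
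and let $b$ stack the $b_i$. When $H$ has full column rank, the least squares solution is
$$y^*=\Big(\sum_i H_i\Big)^{-1}\sum_i b_i .\tag{1}$$

An $N\times N$ matrix acting on a stacked vector stands for its Kronecker product with $I_m$. The solver of Yang et al. (2020), with step-size $\alpha>0$, is
$$\begin{aligned}x(t+1)&=Px(t)-\alpha v(t),\\ v(t+1)&=Qv(t)+\tilde H\big(x(t+1)-x(t)\big),\qquad v(0)=\tilde Hx(0)-b.\end{aligned}\tag{2}$$

**Assumption 1.** The interaction graph is strongly connected. The matrix $P$ is row stochastic and $Q$ is column stochastic. Their $(i,j)$ entries are positive if $i=j$ or $(j,i)$ is an edge, and are zero otherwise.

The *undirected case* is $P=Q=W=W^\top$.

The observing node is arbitrary, and we label it node 1. As in Yang et al. (2020), its observations up to step $T$ are its own states $x_1(0),\dots,x_1(T)$. Unless stated otherwise, we also give it $P$, $Q$, $\alpha$, $x(0)$ and $(h_1,z_1)$. The unknown data are
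$$\theta=(h_i,z_i)_{i=2}^N\in\mathbb R^n,\qquad n=(N-1)(m+1).$$
Let $\mathcal C_T$ be the set of all $\theta'$ that produce the same observations as $\theta$ up to step $T$. Arithmetic is exact, and "almost all" refers to Lebesgue measure. For weights, the free parameters are the off-diagonal entries on the edges.

Let $\Delta$ be the forward difference in time, and put $o_t=\Delta^tx_1(0)$. Observing $x_1(0),\dots,x_1(T)$ is equivalent to observing $o_0,\dots,o_T$. Define
$$A=I-P,\qquad B=I-Q,\qquad X(s)=\sum_{t\ge0}\Delta^tx(0)\,s^{-t-1},$$
and define $V(s)$ likewise from $v$. The *$t$-th coefficient* of such a series means the coefficient of $s^{-t-1}$. From (2),
$$sX-x(0)=-AX-\alpha V,\qquad (s+B)V=s\tilde HX-b.$$
Eliminating $V$ gives
$$\big[(s+B)(s+A)+\alpha s\tilde H\big]X=(s+B)x(0)+\alpha b.\tag{3}$$

## 3. Minimum-time Results

### 3.1 The threshold

The vectors $o_0$ and $o_1$ do not depend on $\theta$. Hence the number of informative scalar observations, $(T-1)m$, first reaches $n$ at
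$$T^*=N+\Big\lceil\frac{N-1}{m}\Big\rceil .\tag{4}$$
This count alone gives neither an upper nor a lower bound on the time needed to find $y^*$. The observations could be redundant, and $y^*$ consists of only $m$ numbers. The following theorem, proved in Appendix B, shows that (4) is nevertheless the threshold.

**Theorem 1.** *Let Assumption 1 hold, and fix any $\alpha>0$ and any $x(0)$. For almost all $(H,z)$, the following statements hold.*

*(i) If $T\ge T^*$, then $\mathcal C_T$ is finite.*

*(ii) If $T<T^*$, then $\mathcal C_T$ contains a smooth manifold through $\theta$ of dimension $q=n-(T^*-2)m\in\{1,\dots,m\}$. On this manifold, $y^*$ is one-to-one and none of $\|h_2\|,\dots,\|h_N\|$ is constant.*

*Moreover, any measurable rule using the observations up to a step $T<T^*$ returns $y^*$ only on a set of data of measure zero.*

**Remark 1.** The lower bound also applies to a node that does not know the network or the initial states, and in particular to the Hankel mechanism. By the time any such mechanism returns $y^*$, its input determines the whole data set up to a finite list, given the network and the initial states. Finite-time protocols designed for privacy, such as that of Gade et al. (2020), exchange different messages and are not covered by this statement.

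**Remark 2.** The threshold is the same for the end of a path as for a node of a complete graph with equal weights. Neither convergence of (2) nor observability of the weights is assumed. For fixed $N$, the threshold *decreases* with the number of unknowns, from $2N-1$ at $m=1$ to $N+1$ at $m=N-1$.

### 3.2 Comparison with the Hankel mechanism

The Hankel mechanism finds the minimal linear recurrence of each component of $\Delta x_1(t)$. A recurrence of order $D$ requires the states up to step $2D+1$. The next result is proved in Appendix C.

**Proposition 1.** *In the undirected case, let Assumption 1 hold and let $x(0)=0$. Suppose that $W$ has simple eigenvalues and that its eigenvectors have no zero entries. Then, for each $\alpha>0$ and almost all data, $D=(2N-1)m$ for every component.*

For example, the hypothesis holds for a uniformly weighted path when $N$ is a power of two. For large $N$ and $m$, the Hankel horizon then exceeds $T^*$ by a factor of about $4m$. In return, that mechanism needs no knowledge of the network.

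## 4. Decentralized Finite-time Computation

Replacing $(h_i,z_i)$ by $-(h_i,z_i)$ changes neither (2) nor $y^*$. Example 2 below shows that $\mathcal C_{T^*}$ can also contain data with a different solution. We now give two settings in which the solution is unique.

In the undirected case, let $0=\lambda_1,\dots,\lambda_N$ be the eigenvalues of $L=I-W$, with orthonormal eigenvectors $\phi_1,\dots,\phi_N$.

**Assumption 2.** (i) The eigenvalues are distinct, and $\phi_l(1)\ne0$ for all $l$. (ii) The matrix $[\phi_l(i)^2]_{l,i=2}^N$ is nonsingular.

Part (i) is observability of $W$ from node 1. By Lemma 3 in Appendix A, both parts hold for almost all symmetric weights on every connected graph.

### 4.1 Small step-sizes

Let $x(0)=0$, and suppose that $\|h_i\|\le1$ is known for all $i$. Put $\kappa_i=z_i^{-2}$, so that $H_i=\kappa_ib_ib_i^\top$. We use the coordinates
$$\vartheta=(\beta,\kappa),\qquad \beta=(b_2,\dots,b_N),\qquad \kappa=(\kappa_2,\dots,\kappa_N).$$
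Let $R(s)=(s+A)^{-1}(s+B)^{-1}$. Let $\rho_i,\gamma_i(\beta)\in\mathbb R^T$ list the coefficients $t=1,\dots,T$ of
$$R_{1i}\qquad\text{and}\qquad sR_{1i}\sum_jR_{ij}\,b_i^\top b_j,$$
respectively. By (3), the vector $o=(o_1,\dots,o_T)$ satisfies
$$\frac{o(\vartheta)}{\alpha}=\sum_i\rho_i\otimes b_i-\alpha\sum_i\kappa_i\gamma_i(\beta)\otimes b_i+O(\alpha^2),\tag{5}$$
where the remainder is polynomial in $(\alpha,\vartheta)$. With $^+$ denoting the pseudoinverse, define
$$\mathbf R=[\rho_i\otimes I_m]_{i\ge2},\qquad \mathbf K(\beta)=[\gamma_i(\beta)\otimes b_i]_{i\ge2},\qquad \Pi=I-\mathbf R\mathbf R^+.$$
An approximate inverse $\Theta(o)=(\hat\beta,\hat\kappa)$ of (5) is given by
$$r=\frac o\alpha-\rho_1\otimes b_1,\qquad \hat\beta=\mathbf R^+r,\qquad \hat\kappa=-\big(\Pi\mathbf K(\hat\beta)\big)^+\Pi\Big(\frac r\alpha+\kappa_1\gamma_1(\hat\beta)\otimes b_1\Big).\tag{6}$$

> **Algorithm 1 (local recovery).**
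> *Data:* $x_1(0),\dots,x_1(T)$.
>
> 1. Form the differences $o$, and set $\vartheta^0=\Theta(o)$.
> 2. For $k=0,1,\dots$, simulate $T$ steps of (2) with the data $\vartheta^k$, and set $\vartheta^{k+1}=\vartheta^k+\Theta(o)-\Theta(o(\vartheta^k))$.
> 3. Evaluate (1) at $\vartheta^k$.

No communication takes place after step $T$. The following theorem is proved in Appendix D.

**Theorem 2.** *Let Assumption 1 hold, and consider either*

*(a) almost any pair $(P,Q)$ on the given graph, with $T=T^*$; or*

*(b) the undirected case under Assumption 2(i), with $T=2N$.*

*For almost all data with $\|h_i\|\le1$, there are $C>0$ and $\alpha_0\in(0,1/C)$ such that the following holds for $0<\alpha<\alpha_0$. Every element of $\mathcal C_T$ with all $\|h_i'\|\le1$ equals $\theta$ up to the signs of the equations, and Algorithm 1 satisfies*
$$\|\vartheta^k-\vartheta\|\le(C\alpha)^{k+1}.$$

**Remark 3.** In case (a), draw the data from any density supported on $\{\|h_i\|\le1\}$. Every rule has success probability zero at step $T^*-1$. At step $T^*$, Algorithm 1 converges to $y^*$ with probability tending to one as $\alpha\to0$.

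### 4.2 Arbitrary step-sizes and unknown initial states

Now let $x(0)$ be private, and initialize the tracker by
$$v(0)=\tilde Hx(0)-b+\omega,\qquad \sum_i\omega_i=0.\tag{7}$$
Zero-sum masks are a standard privacy device; see, for example, Liu et al. (2019b). They leave the limit of a convergent run unchanged. One exchange of random vectors $\zeta_i$ produces such a mask, namely $\omega=L\zeta$. The following theorem is proved in Appendix E.

**Theorem 3.** *In the undirected case, let Assumptions 1 and 2 hold, and fix any $\alpha>0$. There is a rational function $Y$, depending only on $W$, $\alpha$ and $m$, such that*
$$y^*=Y\big(h_1,x_1(0),\dots,x_1(3N-1)\big)$$
*for almost all $(H,z,x(0),\omega)$. The same observations determine $H$ up to finitely many possibilities.*

*If the graph has $E$ undirected edges and its weights are unknown, a rational formula independent of the weights exists at step $3N-1+E$. It is valid for almost all weights, data and initial states.*

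## 5. Examples

The examples below can be checked by hand. In all of them $x(0)=0$, and we write $\eta_i=\|h_i\|^2$.

**Example 1.** Let $N=2$, $m=1$ and $\alpha=1$, with edge weight $a$. Then $T^*=3$, and
$$o_2=2ab_2-(2a+\eta_1)b_1,\qquad o_3=-2a\eta_2b_2+(\text{terms free of }\eta_2).$$
At step 2, the node knows $b_2$, but $y^*=(b_1+b_2)/(\eta_1+\eta_2)$ is still free. At step 3, it learns $\eta_2$, and with it both $y^*$ and the other equation.

**Example 2.** The finite ambiguity in Theorem 1 can affect $y^*$. Let $N=3$, $m=1$ and $\alpha=1$, so that $T^*=5$. Join node 1 to nodes 2 and 3 with weights $\varepsilon$ and $2\varepsilon$. Up to known terms, (3) gives
$$X_1=\frac{2\varepsilon}{s(s+\eta_1)}\Big(\frac{b_2}{s+\eta_2}+\frac{2b_3}{s+\eta_3}\Big)+O(\varepsilon^2).$$
Thus $o_2,\dots,o_5$ are equivalent to the four numbers $b_2\eta_2^k+2b_3\eta_3^k+O(\varepsilon)$, $k=0,\dots,3$. At $\varepsilon=0$, this map is regular and takes the same value at
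$$(b_2,b_3,\eta_2,\eta_3)=(1,1,\tfrac12,\tfrac14)\quad\text{and}\quad(2,\tfrac12,\tfrac14,\tfrac12).$$
For $b_1=\eta_1=\frac14$, the corresponding solutions are $\frac94$ and $\frac{11}4$. By the inverse function theorem, the ambiguity persists on an open set of data for small $\varepsilon>0$.

**Example 3.** The lower bound depends on the form of the algorithm. Replace the first line of (2) by $x(t+1)=W(x(t)-\alpha v(t))$, and take $W=Q=\mathbf 1\mathbf 1^\top/N$. Every node then performs centralized gradient descent. Its trajectory depends only on $H^\top H$ and $H^\top z$, and determines $y^*$ by step $2m+1$, however large $N$ is. For (2) with the same weights, Theorem 1 requires more than $N$ steps.

The table compares the horizons, each under its own hypotheses.

| $(N,m)$ | Theorems 1, 2(a) | Theorem 2(b) | Theorem 3 | Hankel (Proposition 1) |
|---|---|---|---|---|
| $(4,2)$ | 6 | 8 | 11 | 29 |
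| $(100,10)$ | 110 | 200 | 299 | 3981 |
| $(100,50)$ | 102 | 200 | 299 | 19901 |

## 6. Conclusions

One node's states narrow the least squares solution to a finite list at exactly step $N+\lceil(N-1)/m\rceil$. At the same step they narrow the entire data set to a finite list. We also gave two settings in which the solution is unique after a number of steps that does not grow with $m$.

We have not bounded the sensitivity to noise or the cost of evaluating the formula in Theorem 3. It remains open whether $2N$ can be replaced by $T^*$ in Theorem 2(b), and how the threshold changes when the node also uses $v_1(t)$ or the individual messages of its neighbors.

## Appendix A. Useful Lemmas

**Lemma 1.** *If a polynomial map $f:\mathbb R^k\to\mathbb R^l$ has an injective differential at one point, then $f^{-1}(f(p))$ is finite for almost all $p$.*

*Proof.* Work over $\mathbb C$. The set $Z$ where the differential is not injective is a proper algebraic subset. The Zariski closure of $f(Z)$ has dimension less than $k$, while that of $f(\mathbb C^k)$ has dimension $k$. Hence $f^{-1}(\overline{f(Z)})$ is a proper algebraic subset, and its real points form a null set. For $p$ outside it, the fiber is an algebraic set of isolated points, so it is finite. ∎

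For $T\ge2$ and a subspace $U\subseteq\mathbb R^m$, put
$$\mathcal W(T,U)=(\mathbb R^m)^{T-2}\times(\mathbb R^m/U),\qquad \dim\mathcal W(T,U)=(T-1)m-\dim U.$$
Set $\mathcal W(1,0)=0$, and identify $\mathcal W(T,\mathbb R^m)$ with $\mathcal W(T-1,0)$. The *image* of a vector series in $\mathcal W(T,U)$ lists its coefficients $t=2,\dots,T$, the last one modulo $U$.

**Lemma 2.** *Let any $m$ of $u_2,\dots,u_N\in\mathbb R^m$ be independent. For $i=2,\dots,N$, let*
$$\Phi_i(s)=c_is^{-d_i}I_m+O(s^{-d_i-1}),\qquad c_i\neq0,\quad 1\le d_i\le i-1,$$
*be a matrix series whose coefficients may depend on $\eta_2,\dots,\eta_{i-1}$. Fix $\mathcal I\subseteq\{2,\dots,N\}$, and assign to node $i$ the series*
$$\frac{\Phi_ie_k}{s(s+\eta_i)}\quad(k=1,\dots,m),\qquad\text{and also}\quad\frac{\Phi_iu_i}{s(s+\eta_i)^2}\quad\text{if }i\in\mathcal I.\tag{A.1}$$
*Let $1\le\ell\le N$, and let $U$ be spanned by some of $u_{\ell+1},\dots,u_N$. If nodes $2,\dots,\ell$ have at most $\dim\mathcal W(T,U)$ series in total, then their images in $\mathcal W(T,U)$ are independent for some $\eta_2,\dots,\eta_\ell>0$.*

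*Proof.* We use induction on $\ell$, the case $\ell=1$ being empty. By the identification above, we may assume $U\ne\mathbb R^m$. Then $u_\ell\notin U$. Put $U'=U+\mathbb Ru_\ell$ if $\ell\in\mathcal I$, and $U'=U$ otherwise. Put $a=T-d_\ell-1$.

The dimension hypothesis gives $(T-1)m\ge(\ell-1)m+\dim U'$. Hence $a\ge0$, and $a\ge1$ if $U'\neq0$.

The projection $\mathcal W(T,U)\to\mathcal W(T-1,U')$ has kernel $U'\times(\mathbb R^m/U)$. The dimension of this kernel is the number of series of node $\ell$. By induction, choose $\eta_2,\dots,\eta_{\ell-1}$ so that the series of the earlier nodes are independent in $\mathcal W(T-1,U')$. These series do not depend on $\eta_\ell$. It therefore suffices to find combinations of the series of node $\ell$ whose images tend to a basis of the kernel as $\eta_\ell\to\infty$.

Write $\mu=-\eta_\ell$ and $c=c_\ell$. Let $G(\mu)=\Phi_\ell/(s(s-\mu))$, so that the series of node $\ell$ are $G(\mu)e_k$ and possibly $G'(\mu)u_\ell$. The $t$-th coefficient of $G$ is zero for $t\le d_\ell$. For $t>d_\ell$, it is a polynomial in $\mu$ with leading term $c\mu^{t-d_\ell-1}I_m$. We obtain the following limits, in which all coefficients before $T-1$ tend to zero.

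| Combination | Coefficient $T-1$ | Coefficient $T$ modulo $U$ |
|---|---|---|
| $\mu^{-a}Ge$, for $e\in U^\perp$ | $0$ | $ce$ |
| $\mu^{1-a}Ge$, for $e\in U$ | $ce$ | finite |
| $\mu^{1-a}(\mu G'-aG)u_\ell$, if $\ell\in\mathcal I$ | $-cu_\ell$ | finite |

In the second line, the leading term of coefficient $T$ vanishes modulo $U$. In the third line, it cancels. Letting $e$ run over bases of $U^\perp$ and $U$ gives a basis of the kernel. ∎

**Lemma 3.** *Assumption 2 holds for almost all symmetric weights on any connected graph.*

*Proof.* Part (i) fails exactly when the determinant of the observability matrix vanishes. For simple eigenvalues, $\phi_l(i)^2$ equals $\operatorname{adj}(\lambda_l-L)_{ii}$ up to a nonzero factor depending on $l$. The square of $\det[\operatorname{adj}(\lambda_l-L)_{ii}]_{l,i\ge2}$ is symmetric in $\lambda_2,\dots,\lambda_N$, so it is a polynomial in the weights. It is thus enough to find one example of both properties, and zero weights are allowed.

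Grow a spanning tree from node 1. Given an example on $k$ nodes, attach a leaf with weight $\varepsilon\to0$. The old nonzero eigenvalues persist, and their eigenvectors tend to $(\phi_l,0)$. There is one new small positive eigenvalue. By orthogonality, its eigenvector tends to a multiple of $(1,\dots,1,-k)$. Hence (i) holds for small $\varepsilon$, and the matrix in (ii) tends to a nonsingular block triangular matrix. ∎

We also use the following fact (Yang et al., 2020, Lemma 2 and its proof).

**Lemma 4.** *Let Assumption 1 hold and let $\operatorname{rank}H=m$. Let $M$ be the matrix that advances $(x,v)$ in (2). For every $\alpha>0$, the eigenvalue $1$ of $M$ is semisimple, with eigenspace $\{(\mathbf 1\otimes y,0):y\in\mathbb R^m\}$.*

## Appendix B. Proof of Theorem 1

Replacing $(H,z)$ by $\sqrt\alpha\,(H,z)$ preserves $y^*$, so by (3) we may take $\alpha=1$. Write $\eta_i=\|h_i\|^2$. We prove that, for almost all data, the Jacobians with respect to $\theta$ have the following ranks.

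- **(R1)** The Jacobian of $(o_2,\dots,o_{T^*})$ has rank $n$.
- **(R2)** The Jacobian of $(o_2,\dots,o_{T^*-1},\eta_j)$ has full row rank, for each $j\ge2$.
- **(R3)** The Jacobian of $(o_2,\dots,o_{T^*-1},y^*)$ has rank $n$.

All minors are rational in $(H,z)$, so one example suffices for each statement.

**Step 1: Two reductions.** By (3), each $o_t$ is a term linear in $z$ plus a term linear in $x(0)$. Also, $y^*$ is linear in $z$. Replace $z$ by $\Lambda z$, divide the $h$-columns by $\Lambda$, and multiply the $\eta_j$-row by $\Lambda$. As $\Lambda\to\infty$, the Jacobians tend to those for $x(0)=0$. We may therefore take $x(0)=0$.

Next, replacing $(A,B,H,z)$ by $(\varepsilon A,\varepsilon B,\sqrt\varepsilon H,\sqrt\varepsilon z)$ multiplies $o_t$ by $\varepsilon^t$ and preserves $y^*$. It is therefore enough to find the examples for the network $(\varepsilon A,\varepsilon B)$, with $\varepsilon>0$ as small as we wish.

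**Step 2: The weak coupling limit.** Let $d_i$ be the length of a shortest path from node $i$ to node 1. Number the nodes so that $0=d_1<d_2\le\dots\le d_N$. Then $d_i\le i-1$. Put $D_i=s(s+H_i)$. We have $X=\Gamma b$, where
$$\Gamma=\big[\operatorname{diag}(D_i)+\varepsilon s(A+B)+\varepsilon^2BA\big]^{-1}.$$

Expand the block $\Gamma_{1i}$ in a Neumann series. A nonzero entry $(A+B)_{jk}$ costs a factor $\varepsilon$ and requires $d_k\le d_j+1$. A nonzero entry $(BA)_{jk}$ costs $\varepsilon^2$ and requires $d_k\le d_j+2$. Every term therefore has order at least $d_i$ in $\varepsilon$. In a term of order exactly $d_i$, the distance increases at every factor. Consequently,
$$\Gamma_{1i}=\varepsilon^{d_i}\Phi_iD_i^{-1}+O(\varepsilon^{d_i+1}),\tag{B.1}$$
where $\Phi_i$ involves only the $H_j$ with $d_j<d_i$.

Since $D_j^{-1}=s^{-2}(I+O(1/s))$, we have $\Phi_i=c_is^{-d_i}I+O(s^{-d_i-1})$, with $c_i$ independent of the data. Setting $H=0$ gives $\Gamma=(s+\varepsilon A)^{-1}(s+\varepsilon B)^{-1}$, and hence
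$$c_i=\sum_{k=0}^{d_i}\big((P-I)^k(Q-I)^{d_i-k}\big)_{1i}=\sum_{k=0}^{d_i}\big(P^kQ^{d_i-k}\big)_{1i}>0.$$
The second equality holds because products of fewer than $d_i$ factors have zero $(1,i)$ entry.

A variation of $(h_i,z_i)$ changes $X_1$ by $\Gamma_{1i}(\delta b_i-s\,\delta H_iX_i)$, and $X_i=D_i^{-1}b_i+O(\varepsilon)$. Moreover, $H_ib_i=\eta_ib_i$ identically. Divide the Jacobian columns of node $i$ by $\varepsilon^{d_i}$. By (B.1), their observation rows tend to the coefficients of
$$\Phi_i\,\delta\big(D_i^{-1}b_i\big)=\Phi_i\,\delta\Big(\frac{b_i}{s(s+\eta_i)}\Big).\tag{B.2}$$
A nonzero minor in this limit remains nonzero for small $\varepsilon>0$.

Fix unit vectors $u_1,\dots,u_N$, any $m$ of which are independent. Take $h_i=\sqrt{\eta_i}\,u_i$, with $\eta_1=1$. When $z_i\ne0$, the pair $(b_i,\eta_i)$ gives local coordinates for $(h_i,z_i)$. In these coordinates, the columns (B.2) are the $m+1$ series (A.1), up to nonzero factors.

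**Step 3: Proof of (R1) and (R2).** For (R1), apply Lemma 2 with $\ell=N$, $U=0$, $T=T^*$ and $\mathcal I=\{2,\dots,N\}$.

For (R2), note that $1\le q\le m\le N-1$. Choose $\mathcal I$ with $j\notin\mathcal I$ and $|\mathcal I|=N-1-q$. Lemma 2 with $T=T^*-1$ gives $n-q=(T^*-2)m$ columns that span all the observation rows. The row of $\eta_j$ vanishes on these columns and is nonzero on the column of $\eta_j$. This proves (R2).

**Step 4: Proof of (R3).** Put $T=T^*-1$, so that $T\ge N$. Choose $z_N=0$ and all other $z_i\ne0$. By (B.2), the $m$ limiting columns of $h_N$ vanish in the observation rows. The column of $z_N$ is $\Phi_Nh_N/(s(s+\eta_N))$.

We have
$$\dim\mathcal W(T,\mathbb Ru_N)=n-q-1\ge(N-2)(m+1).$$
By Lemma 2, we can choose $\eta_2,\dots,\eta_{N-1}$ so that all columns of nodes $2,\dots,N-1$ are independent in this space. Since $T\ge d_N+1$, a suitable multiple of the $z_N$-column tends to $(0,\dots,0,u_N)$ as $\eta_N\to\infty$. This vector spans the kernel of $\mathcal W(T,0)\to\mathcal W(T,\mathbb Ru_N)$. Hence, for a fixed large $\eta_N$, the $n-m$ columns other than those of $h_N$ are independent in the observation rows. This holds for any nonzero $z_1,\dots,z_{N-1}$.

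Now multiply the rows of $y^*$ by $\varepsilon^{d_N}$. As $d_N$ is maximal, they have finite limits after the column scaling. By (1) and $z_N=0$, their block in the columns of $h_N$ is
$$-(H^\top H)^{-1}\big((h_N^\top y^*)I_m+h_Ny^{*\top}\big).$$
The second factor has determinant $2(h_N^\top y^*)^m$. Since $h_1,\dots,h_{N-1}$ span $\mathbb R^m$, the number $h_N^\top y^*$ is a nonzero linear form in $z_1,\dots,z_{N-1}$. Choose these so that it does not vanish. The limiting Jacobian is then block triangular of rank $(n-m)+m=n$, which proves (R3).

**Step 5: Conclusion.** By (R1), Lemma 1 applies to $(H,z)\mapsto(h_1,z_1,o_2,\dots,o_{T^*})$. This gives (i).

By (R2), $\mathcal C_{T^*-1}$ is a manifold of dimension $q$ near $\theta$, on which each $\eta_j$ has nonzero differential. By (R3), $y^*$ is an immersion on this manifold, so it is one-to-one near $\theta$. Since $\mathcal C_T\supseteq\mathcal C_{T^*-1}$ for $T<T^*$, this gives (ii).

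Finally, near almost any data set, complete $(h_1,z_1,o_2,\dots,o_{T^*-1})$ to a chart by $q$ further coordinates. Along these coordinates, the output of a rule is constant while $y^*$ is one-to-one. By Fubini's theorem, the rule is correct only on a null subset of the chart. Countably many such charts cover almost all data. ∎

## Appendix C. Proof of Proposition 1

Lemma 4 gives $D\le(2N-1)m$. For the reverse inequality, put
$$S_l=\sum_i\phi_l(i)^2H_i,\qquad \hat b_l=\sum_i\phi_l(i)b_i.$$
At a full-rank $H$, each map $H\mapsto S_l$ is a submersion and each map $z\mapsto\hat b_l$ is onto. We can therefore choose the data so that each $S_l$ has simple positive eigenvalues, with eigenvectors that have no zero entry and are not orthogonal to $\hat b_l$.

Write (3) in the basis $\phi_1,\dots,\phi_N$, and let $\alpha\to0$. Locally uniformly in $\sigma$ away from the poles of the limits,
$$X_1(-\lambda_l+\sqrt\alpha\,\sigma)\to\phi_l(1)(\sigma^2-\lambda_lS_l)^{-1}\hat b_l\qquad(l\ge2),$$
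$$\alpha X_1(\alpha\sigma)\to\phi_1(1)\,\sigma^{-1}(\sigma+S_1)^{-1}\hat b_1 .$$
Each component of the first limit has $2m$ poles, and each component of the second has $m$ nonzero poles. By the maximum principle, each component of $sX_1$ has at least $(2N-1)m$ poles for small $\alpha$. Thus $D=(2N-1)m$ for these data.

Given the upper bound, this equality is equivalent to the nonvanishing of a Hankel determinant of order $(2N-1)m$. That determinant is a polynomial in $\sqrt\alpha\,(H,z)$, so the equality holds for almost all data at each $\alpha$. ∎

## Appendix D. Proof of Theorem 2

We first show that, for almost all $b$,
$$\text{the vectors }\ \rho_i\otimes e_k,\quad\gamma_i\otimes b_i\quad(2\le i\le N,\ 1\le k\le m)\ \text{ are independent.}\tag{D.1}$$
Their entries are polynomial in $b$ and the weights. One example suffices, and in case (a) it may have zero weights.

**Case (a).** Choose a spanning tree directed towards node 1, with parent map $\pi$. Take distinct numbers $\nu_2,\dots,\nu_N>0$, and put $\nu_1=0$. Set $A=0$, $B_{ii}=\nu_i$ and $B_{\pi(i)i}=-\nu_i$, with all other entries zero. Then $R=g/s$, where $g=(s+B)^{-1}$.

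The entry $g_{ij}$ vanishes unless $j=i$ or $j$ is a descendant of $i$. In those cases,
$$g_{ij}=\frac1{s+\nu_i}\prod_k\frac{\nu_k}{s+\nu_k},$$
where $k$ runs along the path from $j$ to $i$, excluding $i$. For $i\ge2$, all poles of
$$f_i=g_{1i}\sum_jg_{ij}\,b_i^\top b_j$$
are therefore simple, except for a double pole at $-\nu_i$. The coefficient $p_i(b)$ of this double pole is a nonzero polynomial, since it contains a nonzero multiple of $\|b_i\|^2$.

A linear relation in (D.1) gives vectors $a_i$ and scalars $\tau_i$ with
$$f=\sum_{i\ge2}(g_{1i}a_i+\tau_if_ib_i)=O(s^{-T-1}).$$
Let $\chi=\prod_{l=1}^N(s+\nu_l)$ and $K=T^*-N$. Then $\chi f=O(s^{-K-1})$, and $\chi f$ has at most simple poles, at $-\nu_2,\dots,-\nu_N$. Expanding its partial fractions at infinity yields
$$\sum_{i\ge2}\tau_i\,p_i(b)\,\chi'(-\nu_i)\;(1,\nu_i,\dots,\nu_i^{K-1})^\top\otimes b_i=0.$$

The tensor products in this sum are independent for almost all $b$. Indeed, since $Km\ge N-1$, we can let the $b_i$ be coordinate vectors, each used at most $K$ times, and this gives Vandermonde blocks. For almost all $b$, it follows that every $\tau_i$ is zero. Then $\chi f$ is a polynomial vanishing at infinity, so $f=0$. The poles of the $g_{1i}$ form a triangular pattern along the tree, so every $a_i$ is zero.

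**Case (b).** Let every $b_i$ equal one unit vector $u$. Since $\sum_jR_{ij}=s^{-2}$, a linear relation gives
$$\sum_{i\ge2}R_{1i}(sa_i+\tau_iu)=O(s^{-2N-1}).$$
Multiplying by $\prod_l(s+\lambda_l)^2$ gives a polynomial vanishing at infinity, so the left side is zero. Its principal part at $-\lambda_l$ is
$$\frac{\phi_l(1)}{(s+\lambda_l)^2}\sum_{i\ge2}\phi_l(i)(sa_i+\tau_iu).$$
This vanishes for every $l$, which forces all $a_i$ and $\tau_i$ to be zero. This proves (D.1).

**Recovery.** Fix true data $\vartheta=(\beta,\kappa)$ satisfying (D.1), with all $b_i\neq0$. Then $\mathbf R$ has full column rank, and so does $\Pi\mathbf K(\beta')$ for $\beta'$ near $\beta$. For a small $\delta>0$, let
$$\mathcal D=\{\|\beta'-\beta\|\le\delta\}\times\prod_{i\ge2}\big[0,\,2/\|b_i\|^2\big].$$
This set is compact and convex, and contains $\vartheta$ in its interior.

Apply (6) to $o(\vartheta')$. Since $\Pi\mathbf R=0$, equation (5) shows that $\hat\beta$ and $\Pi r/\alpha$ are polynomial in $(\alpha,\vartheta')$. At $\alpha=0$, formula (6) returns $\vartheta'$. Hence, for small $\alpha$,
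$$\Theta(o(\vartheta'))=\vartheta'+\alpha F(\alpha,\vartheta')\qquad\text{on }\mathcal D,\tag{D.2}$$
where $F$ and its Lipschitz constant in $\vartheta'$ are bounded by some $C$. For $C\alpha<1$, the map $o$ is therefore one-to-one on $\mathcal D$.

Let $\theta'\in\mathcal C_T$ have all $\|h_i'\|\le1$. Its vector $o/\alpha$ is linear in $b'$, with matrix $[\rho_i\otimes I_m]_{i\ge1}+O(\alpha)$, uniformly in $H'$. Since $\mathbf R$ is injective, $\beta'=\beta+O(\alpha)$ uniformly in $\theta'$. For small $\alpha$, it follows that $b_i'\ne0$ and
$$\kappa_i'=\|h_i'\|^2/\|b_i'\|^2\le2/\|b_i\|^2.$$
Thus $\vartheta'\in\mathcal D$, and so $\vartheta'=\vartheta$. This determines each $(h_i,z_i)$ up to sign.

Finally, (D.2) gives $\|\vartheta^0-\vartheta\|\le C\alpha$ and
$$\vartheta^{k+1}-\vartheta=-\alpha\big(F(\alpha,\vartheta^k)-F(\alpha,\vartheta)\big).$$
For small $\alpha$, the iterates stay in $\mathcal D$ and satisfy the stated bound. ∎

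## Appendix E. Proof of Theorem 3

Again take $\alpha=1$. When $H$ has full rank, the map $(z,\omega)\mapsto b-\omega$ is onto $\mathbb R^{Nm}$. We may therefore treat $H$, $x(0)$ and $\Delta x(0)$ as independent variables. Let $\mathbb F$ be the field of real rational functions of these variables, and put
$$\mathbb F_T=\mathbb R(h_1,o_0,\dots,o_T).$$
By (2), $o_t$ is the $t$-th derivative at $\tau=0$ of the first block of the solution of
$$\ddot x+(2L+\tilde H)\dot x+L^2x=0,\tag{E.1}$$
with initial position $x(0)$ and initial velocity $\Delta x(0)$.

**Step 1: $\mathbb F$ is algebraic over $\mathbb F_{3N-2}$.** We show that the square Jacobian of $(o_0,\dots,o_{3N-2})$ with respect to $(x(0),\Delta x(0),h_2,\dots,h_N)$ is nonsingular somewhere.

Fix a unit vector $u\in\mathbb R^m$ and a solution $\xi(\tau)\in\mathbb R^N$ of $(\frac d{d\tau}+L)^2\xi=0$. Take $h_i=\varepsilon u$ for all $i$, and take the initial values of $\xi\otimes u$. Divide the $h$-columns by $\varepsilon$, and let $\varepsilon\to0$.

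By Assumption 2(i), the variations of $x_1(\tau)$ due to the initial values become a basis of $\mathcal V\otimes\mathbb R^m$, where
$$\mathcal V=\operatorname{span}\{e^{-\lambda_l\tau},\ \tau e^{-\lambda_l\tau}:\ 1\le l\le N\}.$$
The variations due to $h_i$ become the columns of $\psi_i(\tau)(I_m+uu^\top)$. Here $\psi_i$ is the first entry of the solution of
$$\Big(\frac d{d\tau}+L\Big)^2g=-\dot\xi_i\,e_i$$
with zero initial values. The limiting Jacobian is thus nonsingular if the Wronskian of a basis of $\mathcal V$ together with $\psi_2,\dots,\psi_N$ is nonzero at $0$.

Choose $\xi=\sum_{l\ge2}\tau e^{-\lambda_l\tau}\phi_l$. For $l\ge2$, the coefficient of $\tau^3e^{-\lambda_l\tau}$ in $\psi_i$ is $\lambda_l\phi_l(1)\phi_l(i)^2/6$. By Assumption 2, the $\psi_i$ are independent modulo $\mathcal V$. All the functions are analytic, so their Wronskian is nonzero at some $\tau_0$.

Replace $\xi(\tau)$ by $\xi(\tau+\tau_0)$. This shifts each $\psi_i$, up to an element of the shift-invariant space $\mathcal V$. The Wronskian is now nonzero at $0$, as required. Lemma 1 then also gives the finiteness of the set of consistent matrices $H$.

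**Step 2: One more observation generates all the others.** This is a standard argument in differential algebra and identifiability theory; compare Hong et al. (2020). Equation (E.1) defines a derivation $\partial$ of $\mathbb F$, with $\partial H=0$ and $\partial o_t=o_{t+1}$.

Suppose that $\mathbb F_{T+1}$ is algebraic over $\mathbb F_T$. Let $a\in\mathbb F_{T+1}$ have minimal polynomial $p$ over $\mathbb F_T$, and let $p^\partial$ be obtained by applying $\partial$ to the coefficients of $p$. Then
$$\partial a=-p^\partial(a)/p'(a)\in\mathbb F_{T+1}.$$
Hence $\mathbb F_{T+1}$ is closed under $\partial$ and contains every $o_t$. By Step 1, this applies with $T=3N-2$.

**Step 3: Extracting the solution.** The ranks of $M-I$ and $(M-I)^2$ given by Lemma 4 hold generically, and hence over $\mathbb F$. The initial state therefore splits as $(\mathbf 1\otimes y,0)$ plus a vector in the range of $M-I$, and $M-I$ is invertible on this range.

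The linear quantity $\sum_i(H_ix_i-v_i)$ is conserved by (2), so it vanishes on the range of $M-I$. By (7), its initial value is $\sum_ib_i$. Thus $y=y^*$.

Put $o_0'=o_0-y^*$, and $o_t'=o_t$ for $t\ge1$. By the Cayley–Hamilton theorem on the range of $M-I$, the sequence $o'$ satisfies a scalar recurrence of order $D=(2N-1)m$ with constant term $1$. Hence the linear system
$$p_0=1,\qquad \sum_{j=0}^Dp_jo_{t+j}=0\quad(t\ge1)$$
is solvable over $\mathbb F$. Its coefficients lie in $\mathbb F_{3N-1}$, so it is solvable over that field.

For such a solution, the sequence $\sum_jp_jo_{t+j}'$ vanishes for $t\ge1$. It also satisfies the recurrence of $o'$, so it vanishes for $t=0$. Therefore $y^*=\sum_jp_jo_j$ has entries in $\mathbb F_{3N-1}$, which gives the rational formula.

**Step 4: Unknown weights.** Adjoin the $E$ weights to $\mathbb F$ as constants of $\partial$, but do not adjoin them to $\mathbb F_T$. By Step 1 and Lemma 3, $\mathbb F$ has transcendence degree $E$ over $\mathbb F_{3N-2}$. Hence $\mathbb F_{T+1}$ is algebraic over $\mathbb F_T$ for some $T$ with $3N-2\le T\le3N-2+E$. Steps 2 and 3 now show that $y^*$ has entries in $\mathbb F_{3N-1+E}$. ∎
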